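# Distributed Nash equilibrium seeking for aggregative games with an arbitrary multiplier gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Yi and Hong seek the variational equilibrium of an aggregative game with an algorithm whose local multipliers are coupled through sign functions with a large gain. In this paper, we determine what that algorithm computes when this gain is arbitrary. On a fixed graph the strategies always converge. Their limit is the variational equilibrium of a game in which each communication link is a transport link of finite capacity. Two explicit cut thresholds separate the intended equilibrium, non-variational equilibria, and linearly diverging multipliers. The game may be non-potential, and neither a constraint qualification nor feasibility is required. Since a primal-dual solution need not exist, we prove convergence by counting pairwise obtuse averages of the dual velocity. For time-varying graphs we obtain a sharp cost-independent gain, and show that switching between two convergent networks can destroy convergence.

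## 1. Introduction

Distributed seeking of a generalized Nash equilibrium (GNE) in aggregative games has been studied intensively. Liang, Yi and Hong (2017) gave a continuous-time algorithm for nonlinear aggregation and linear coupled constraints. Later designs use operator splitting and tracking (Belgioioso, Nedić and Grammatico 2021; Gadjov and Pavel 2021; Carnevale et al. 2024). These analyses measure the distance to a primal-dual solution, whose existence is ensured by assumption.

In the algorithm of Liang, Yi and Hong, neighbors influence each other's multipliers only through a bounded sign term. Convergence is proved when the ratio $\beta/\gamma$ of two gains exceeds a worst-case bound proportional to the number of players. Yet both simulations in that paper are run below the bound. With the constraints as written there, they use the ratios $20$ and $50$, while the bounds are at least $190$ and $56$. It is therefore natural to ask what the algorithm computes at a smaller gain.

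Sign couplings have mostly been studied at gains that force agreement. Examples are average tracking (Chen, Cao and Ren 2012) and exact penalties on decisions or multipliers (Zhang, You and Başar 2019; Liang, Zeng and Hong 2018). The closest work is Ben-Ameur, Bianchi and Jakubowicz (2013). They minimize a sum of convex costs plus a total variation penalty, and characterize exactness of the penalty by a cut condition. Our upper threshold is the counterpart of that condition for games. Non-variational equilibria have also been sought with different dynamics that dispense with multiplier consensus (Yin, Hong and Elia 2026).

At a small gain, the closed loop may have no equilibrium, even when the game satisfies every standard assumption. A similar difficulty arises in infeasible convex optimization, where augmented Lagrangian methods solve the closest feasible problem (Chiche and Gilbert 2016; Dai and Zhang 2021). Andrews, Carpentier and Taylor (2025) prove this without multipliers, using a dual function that a non-potential game does not have. Moursi and Saurette (2022) treat Douglas–Rachford splitting for non-potential, uniformly monotone operators. They assume that the shifted inclusion has a solution, which here would mean that a multiplier exists. We know of no earlier pointwise convergence theorem for primal-dual dynamics that covers strictly monotone problems with neither a potential nor a multiplier.

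The objective of this paper is to describe the algorithm for every value of $\beta/\gamma$. The contributions are as follows.

- On a fixed graph, we prove convergence for every gain, identify the limit, and give the exact thresholds between three regimes (Theorems 2 and 3).
- We prove that projected primal-dual dynamics on a compact set converge in the primal variable for every smooth strictly monotone map, whether or not the constraints are feasible or a multiplier exists (Theorem 1). The main new tool is Lemma 9.
- On time-varying graphs, we remove the constraint qualification from the primal convergence result of Liang, Yi and Hong and sharpen its gain bound (Theorem 4). We also show that the fixed-graph threshold does not survive switching (Theorem 5).

*Notations:* $\|\cdot\|$ is the Euclidean norm, $col(\cdot)$ stacks vectors, and $\mathcal JF$ is the Jacobian of $F$. For $u=col(u_1,\dots,u_N)$, put $\bar u=\frac1N\sum_iu_i$ and $u^\circ=u-\mathbf 1_N\otimes\bar u$. The function $\operatorname{sgn}$ acts componentwise.

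## 2. Preliminaries

This section collects the facts we need on variational inequalities and graphs.

The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. A point $y\in C$ equals $P_C(x)$ if and only if
$$(x-y)^T(y'-y)\le0\qquad\forall\,y'\in C.\tag{1}$$
The problem $\mathrm{VI}(C,F)$ asks for $x\in C$ with $(y-x)^TF(x)\ge0$ for all $y\in C$. Write
$$\Delta(x,x')=(x-x')^T(F(x)-F(x')).$$
The map $F$ is *strictly monotone* on $C$ if $\Delta(x,x')>0$ for all distinct $x,x'\in C$.

**Lemma 1** (Facchinei and Pang 2003). *If $C$ is nonempty, compact and convex, and $F$ is continuous and strictly monotone on $C$, then $\mathrm{VI}(C,F)$ has exactly one solution.*

**Lemma 2** (Fukushima 1992). *The function*
$$g(x,v)=\max_{y\in C}\{v^T(x-y)-\tfrac12\|x-y\|^2\}=\tfrac12\|v\|^2-\tfrac12\operatorname{dist}(x-v,C)^2$$
*is continuously differentiable. The maximizer is $y=P_C(x-v)$, and $\nabla_xg=v+y-x$, $\nabla_vg=x-y$.*

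Let $\mathcal G$ be a connected undirected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with edge set $\mathcal E$. Let $\operatorname{cut}(S)$ be the number of edges leaving $S$. Define
$$\mathrm{TV}_{\mathcal G}(u)=\sum_{\{i,j\}\in\mathcal E}\|u_i-u_j\|_1,\qquad |u|_{\mathcal G}=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{\|\sum_{i\in S}(u_i-\bar u)\|_\infty}{\operatorname{cut}(S)},$$
and $B_{\mathcal G}=\{w\mid\bar w=0,\ |w|_{\mathcal G}\le1\}$. The next lemma is the scalar result of the cited papers, applied to each coordinate.

**Lemma 3** (Gale 1957; Ben-Ameur et al. 2013, Propositions 1–3). *The set $B_{\mathcal G}$ consists of the net node inflows of edge flows with all components in $[-1,1]$. Moreover, $\mathrm{TV}_{\mathcal G}(u)=\max_{w\in B_{\mathcal G}}w^Tu$, and $\partial\mathrm{TV}_{\mathcal G}(u)$ is the set of maximizers.*

Since $\sum_{i\in S}(u_i-\bar u)=\frac1N\sum_{i\in S,\,j\notin S}(u_i-u_j)$, we also have
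$$|u|_{\mathcal G}\le\tfrac N2\max_i\|u_i\|.\tag{2}$$

The last fact is classical.

**Lemma 4.** *There are no $k+2$ vectors in $\mathbb R^k$ with pairwise negative inner products.*

*Proof.* Suppose $w_1,\dots,w_{k+2}$ are such vectors. A dependence among the first $k+1$ gives $v=\sum_{i\in I}a_iw_i=\sum_{j\in J}a_jw_j$, with positive coefficients, $I\ne\emptyset$ and $I\cap J=\emptyset$. The inner product of the two sums gives $\|v\|^2\le0$. The first sum gives $v^Tw_{k+2}<0$, a contradiction. □

## 3. Problem Formulation

Player $i\in\mathcal V$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ and has the cost
$$J_i(x)=\vartheta_i(x_i,\sigma(x)),\qquad\sigma(x)=\frac1N\sum_{j}\varphi_j(x_j)\in\mathbb R^m.$$
Let $\Omega=\prod_i\Omega_i$ and $F=col(\nabla_{x_1}J_1,\dots,\nabla_{x_N}J_N)$. The feasible set is $\mathcal K=\{x\in\Omega\mid Ax=b\}$, where $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i\in\mathbb R^l$.

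A point of $\mathcal K$ is a *GNE* if no player can lower its cost by a unilateral move within $\mathcal K$. The solution of $\mathrm{VI}(\mathcal K,F)$ is the *variational GNE*.

**Assumption 1.** The maps $\vartheta_i$ and $\varphi_i$ are twice continuously differentiable. The set $\Omega$ is nonempty, compact and convex, and $F$ is strictly monotone on $\Omega$.

**Assumption 2.** The graph $\mathcal G(t)$ is piecewise constant, undirected and connected.

We allow $\mathcal K=\emptyset$. Put $\bar{\mathcal K}=\operatorname{argmin}_{x\in\Omega}\|Ax-b\|$, and let $x^*$ solve $\mathrm{VI}(\bar{\mathcal K},F)$. The map $x\mapsto Ax$ is constant on $\bar{\mathcal K}$. If $\mathcal K\ne\emptyset$, then $\bar{\mathcal K}=\mathcal K$ and $x^*$ is the variational GNE.

Let $r(x)=col(A_1x_1-b_1,\dots,A_Nx_N-b_N)$ be the vector of local imbalances.

**Definition 1.** For a graph $\mathcal G$ and a capacity $c\ge0$, let $d^c$ be the point of least norm in $r(\Omega)-cB_{\mathcal G}$, and let
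$$\mathcal K_c=\{x\in\Omega\mid r(x)-d^c\in cB_{\mathcal G}\}.$$
The *capacitated equilibrium* $x^c$ is the solution of $\mathrm{VI}(\mathcal K_c,F)$.

Both $x^*$ and $x^c$ are well defined by Lemma 1.

**Problem 1:** Determine the limiting behavior of the algorithm of Liang, Yi and Hong, recalled in (3), for every multiplier gain $\beta\ge0$.

Two comments explain the formulation.

- By Lemma 3, $r(x)\in cB_{\mathcal G}$ means that the imbalances can be cleared by shipping at most $c$ units of each resource along each edge. Thus $d^c$ is the least unavoidable imbalance, and $\mathcal K_c$ is the set of profiles attaining it.
- Liang, Yi and Hong assume $0\in\operatorname{rint}(\Omega-\{x\mid Ax=b\})$, and remark that $\operatorname{rint}\mathcal K\ne\emptyset$ suffices for this. The latter holds whenever $\mathcal K\ne\emptyset$ and does not imply the former, as a line tangent to a disc shows. We use neither condition.

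## 4. Main Results

We first recall the algorithm and prove its convergence. We then derive the thresholds and consider switching.

### 4.1 Distributed Algorithm

Let $G_i(x_i,s)=\nabla_{x_i}\vartheta_i(x_i,s)+\frac1N\mathcal J\varphi_i(x_i)^T\nabla_s\vartheta_i(x_i,s)$, so that $G_i(x_i,\sigma(x))=\nabla_{x_i}J_i(x)$. The algorithm is
$$\begin{cases}\dot x_i=P_{\Omega_i}\big(x_i-G_i(x_i,\eta_i)-\frac\gamma NA_i^T\lambda_i\big)-x_i,\\ \dot\lambda_i=\beta\sum_{j\in\mathcal N_i}\operatorname{sgn}(\lambda_j-\lambda_i)+\gamma(A_ix_i-b_i),\\ \dot\zeta_i=\alpha\sum_{j\in\mathcal N_i}\operatorname{sgn}(\eta_j-\eta_i),\qquad\eta_i=\zeta_i+\varphi_i(x_i),\end{cases}\tag{3}$$
where $\mathcal N_i$ is the current neighbor set. We take $x(0)\in\Omega$, $\zeta(0)=0$ and any $\lambda(0)$. Put
$$\bar f_1=\operatorname{diam}(\Omega)\max_{i,\,x_i\in\Omega_i}\|\mathcal J\varphi_i(x_i)\|,\qquad\bar f_2=\max_{i,\,x_i\in\Omega_i}\|A_ix_i-b_i\|.$$
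The original conditions are $\alpha>(N-1)\bar f_1$ and $\beta>\gamma(N-1)\bar f_2$. Throughout, we assume only
$$\alpha>\tfrac N2\bar f_1,\qquad\gamma>0,\qquad c\triangleq\beta/\gamma\ge0.$$

Solutions are taken in the Filippov sense, so the stacked sign sums are elements of $-\partial\mathrm{TV}_{\mathcal G(t)}(\lambda)$ and $-\partial\mathrm{TV}_{\mathcal G(t)}(\eta)$. By variation of constants, $x(t)$ is an average of points of $\Omega$. Hence $x(t)\in\Omega$, all velocities are bounded, and solutions are global. In the variables $(x,\lambda,\eta)$, the right-hand side is a locally Lipschitz map minus a monotone operator. Gronwall's inequality therefore gives uniqueness.

### 4.2 Convergence Analysis

We start with a cut version of the tracking argument of Chen, Cao and Ren (2012).

**Lemma 5.** *Under Assumption 2, let $\dot u\in f(t)-a\,\partial\mathrm{TV}_{\mathcal G(t)}(u)$. If $|f(t)|_{\mathcal G(t)}\le a-\delta$ for some $\delta>0$ and all large $t$, then $u^\circ(t)=0$ for all large $t$.*

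*Proof.* Connectivity gives $\|u^\circ\|\le\sqrt N\,\mathrm{TV}_{\mathcal G(t)}(u)$. By Lemma 3, for almost all large $t$,
$$\tfrac{d}{dt}\tfrac12\|u^\circ\|^2\le(|f|_{\mathcal G(t)}-a)\,\mathrm{TV}_{\mathcal G(t)}(u)\le-\delta\|u^\circ\|/\sqrt N.$$
So $u^\circ$ reaches zero in finite time and stays there. □

Apply the lemma to $\eta$, with $f_i=\mathcal J\varphi_i(x_i)\dot x_i$. By (2) and $\sum_i\zeta_i=0$,
$$\eta_i(t)=\sigma(x(t))\quad\text{for all }i\text{ and all large }t.\tag{4}$$

As shown in the proofs of Theorems 2 and 4, the algorithm then takes the form
$$\dot x=P_\Omega(x-F(x)-M^Tp)-x,\qquad\dot p=Mx-z,\qquad z\in\operatorname*{argmax}_{z'\in Z}p^Tz',\tag{5}$$
with $x(0)\in\Omega$. We study (5) under Assumption 1, for any matrix $M$ and any nonempty compact convex $Z\subset\mathbb R^k$.

Let $d$ be the point of least norm in $M\Omega-Z$. Let $\hat x$ solve $\mathrm{VI}(\mathcal D,F)$, where $\mathcal D=\{x\in\Omega\mid Mx-d\in Z\}$. Replacing $x$ by $x-\hat x$ and $Z$ by $Z-M\hat x$, we assume in the proofs that
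$$\hat x=0,\qquad -d\in Z.$$

The functions $x$, $p$ and $\dot x$ are Lipschitz in time. Let $\mathcal T$ be the full-measure set of times at which $p$ is differentiable and (5) holds. Define
$$\nu=-F(x)-M^Tp-\dot x,\qquad\varepsilon=\nu^T\dot x,\qquad q=p-td,\qquad h=d^T\dot q.$$

By (1), $\nu^T(x'-x)\le\varepsilon$ for all $x'\in\Omega$. In particular $\varepsilon\ge0$. Since $\dot p\in M\Omega-Z$, (1) also gives $h\ge0$. Adding $p^T(z'-z)\le0$ to the inequality for $\nu$, we obtain on $\mathcal T$
$$(F(x)+\dot x)^T(x-x')+p^T(\dot p-Mx'+z')\le\varepsilon\qquad\forall\,(x',z')\in\Omega\times Z.\tag{6}$$
The choice $(x',z')=(0,-d)$ gives
$$e\triangleq\varepsilon-(F(x)+\dot x)^Tx-p^T\dot q\ge0.\tag{7}$$
Writing time arguments as subscripts, test (6) at time $t$ with $(x_s,z_s)$, and at time $s$ with $(x_t,z_t)$. The sum is
$$\Delta(x_t,x_s)+(x_t-x_s)^T(\dot x_t-\dot x_s)+(p_t-p_s)^T(\dot p_t-\dot p_s)\le\varepsilon_t+\varepsilon_s.\tag{8}$$

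The next lemma adapts the gap term in the Lyapunov function of Liang, Yi and Hong. The non-smooth part is handled by difference quotients, as in Brézis (1973).

**Lemma 6.** *Let $E=\varepsilon+\frac12\|\dot x\|^2+\frac12\|\dot q\|^2+h$. For $s<t$ in $\mathcal T$,*
$$E(t)+\int_s^t\varepsilon\le E(s).$$
*In particular, $\int_0^\infty\varepsilon<\infty$.*

*Proof.* With $g$ from Lemma 2 for $C=\Omega$,
$$E=g(x,F(x)+M^Tp)+\tfrac12\|\dot p\|^2-\tfrac12\|d\|^2.$$
The segment from $x$ to $x+\dot x$ lies in $\Omega$, so $\dot x^T\mathcal JF(x)\dot x\ge0$. Hence
$$\dot g=-\varepsilon-\dot x^T\mathcal JF(x)\dot x-\dot p^TM\dot x\le-\varepsilon-\dot p^TM\dot x.$$
Since $(p_t-p_s)^T(z_t-z_s)\ge0$, for $\tau>0$ and almost every $u$ we have
$$\tfrac{d}{du}\tfrac12\|p_{u+\tau}-p_u\|^2\le(p_{u+\tau}-p_u)^TM(x_{u+\tau}-x_u).$$
Integrate over $[s,t]$, divide by $\tau^2$, and let $\tau\to0$. Dominated convergence gives
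$$\tfrac12\|\dot p_t\|^2-\tfrac12\|\dot p_s\|^2\le\int_s^t\dot p^TM\dot x.$$
Adding the integrated bound for $\dot g$ proves the lemma. □

**Lemma 7.** *As $T\to\infty$,*
$$\|q(T)\|^2+\int_0^T(th+e+\|x\|)\,dt=o(T).\tag{9}$$
*Moreover, $E(t)\to0$ as $t\to\infty$ in $\mathcal T$.*

*Proof.* Since $p^T\dot q=q^T\dot q+th$, definition (7) reads
$$\tfrac{d}{dt}\tfrac12(\|x\|^2+\|q\|^2)+th+e+\Delta(x,0)=\varepsilon-F(0)^Tx.\tag{10}$$
Integration first gives $\|q(T)\|^2=O(T)$. Let $X_T\in\Omega$ and $Y_T\in Z$ be the averages of $x$ and $z$ over $[0,T]$. Then
$$MX_T-Y_T-d=\frac{q(T)-q(0)}T\to0.$$
Every cluster point of $X_T$ thus lies in $\mathcal D$, and so $\liminf F(0)^TX_T\ge0$. Integrating (10) again gives (9) with $\Delta(x,0)$ in place of $\|x\|$.

By compactness and strict monotonicity, for each $\rho>0$ there is $C_\rho>0$ such that
$$\|x-x'\|\le\rho+C_\rho\Delta(x,x')\qquad\forall\,x,x'\in\Omega.\tag{11}$$
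Since $\rho$ is arbitrary, (9) follows.

As $\ddot x$ is essentially bounded,
$$\int_0^T\|\dot x\|^2=[x^T\dot x]_0^T-\int_0^Tx^T\ddot x=o(T).$$
Next, let $\psi(t)=\max_{z'\in Z}p_t^T(z'+d)$, which is Lipschitz and nonnegative. The function $s\mapsto\psi(s)-p_s^T(z_t+d)$ is minimal at $s=t$. Therefore $\dot\psi=\dot p^T(z+d)$ almost everywhere, and
$$\int_0^T(\|\dot q\|^2+h)=\int_0^T\dot p^T\dot q=\int_0^T\dot p^TMx+\psi(0)-\psi(T)\le o(T).$$
Thus $\int_0^TE=o(T)$. Since $E$ is nonnegative and nonincreasing on $\mathcal T$, it tends to zero. □

Lemma 7 gives convergence only on average. It still allows rare, slow excursions of $x$, because the small velocity $\dot q$ is multiplied in (6) by a possibly unbounded $p$. The next two lemmas exclude such excursions.

**Lemma 8.** *As $T\to\infty$,*
$$\sup_{T/2\le s<T}\frac{\|q_T-q_s\|^2}{T-s}\to0.$$

*Proof.* Fix $\tau>0$, put $t=s+\tau$ in (8), and integrate in $s$ starting from $\tau$. For all $s\ge\tau$,
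$$\|p_{s+\tau}-p_s\|^2\le\|p_{2\tau}-p_\tau\|^2+C,\qquad C=\operatorname{diam}(\Omega)^2+4\int_0^\infty\varepsilon.$$
Also,
$$\|p_{s+\tau}-p_s\|^2=\|q_{s+\tau}-q_s\|^2+2\tau\int_s^{s+\tau}h+\tau^2\|d\|^2.$$
Using $h\ge0$, we get
$$\|q_{s+\tau}-q_s\|^2\le\|q_{2\tau}-q_\tau\|^2+2\int_\tau^{2\tau}th\,dt+C.$$
By (9), the right-hand side is $o(\tau)$. Given $\delta>0$, it is therefore at most $\delta\tau$ for all $\tau$ beyond some $\tau_0$.

Now let $s\in[T/2,T)$ and $\tau=T-s$, so that $\tau\le s$. If $\tau\ge\tau_0$, the quotient in the lemma is at most $\delta$. Otherwise it is at most $\tau_0\operatorname{ess\,sup}_{t\ge T/2}\|\dot q_t\|^2$, which tends to zero by Lemma 7. □

**Lemma 9.** *Let $a:[0,\infty)\to\mathbb R^k$ be Lipschitz, and let $f\ge0$ be integrable on $[0,\infty)$. Let $\xi:[0,\infty)\to\Omega$ be measurable, continuous at $0$, and zero for large arguments. Suppose that $\|a(u)\|^2\le\delta u$ for all $u$, that $\int_0^\infty f\le\delta$, and that for almost all $(u,v)$,*
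$$\Delta(\xi(u),\xi(v))\le(a(u)-a(v))^T(a'(u)-a'(v))+uf(u)+vf(v)+\delta.\tag{12}$$
*Then $\|\xi(0)\|\le(k+1)(\rho+3C_\rho\delta)$ for every $\rho>0$, with $C_\rho$ from (11).*

*Proof.* For $\tau>0$, write
$$\langle\phi\rangle_\tau=\frac1\tau\int_0^\infty\phi(u)e^{-u/\tau}du,\qquad w_\tau=\langle a'\rangle_\tau.$$
Since $a(0)=0$, integration by parts gives
$$\langle a\rangle_\tau=\tau w_\tau,\qquad\langle a^Ta'\rangle_\tau=\frac{\langle\|a\|^2\rangle_\tau}{2\tau}\le\frac\delta2.$$
Also $\langle uf(u)\rangle_\tau\le\delta/2$, because $(u/\tau)e^{-u/\tau}\le1/2$.

Average (12) over $u$ at scale $\tau$ and over $v$ at scale $\tau'$. The right-hand side becomes at most $3\delta-(\tau+\tau')w_\tau^Tw_{\tau'}$. With $R=\rho+3C_\rho\delta$, inequality (11) yields
$$\|\langle\xi\rangle_\tau-\langle\xi\rangle_{\tau'}\|\le R-C_\rho(\tau+\tau')\,w_\tau^Tw_{\tau'}.$$
Hence $w_\tau^Tw_{\tau'}<0$ whenever the two averages of $\xi$ are more than $R$ apart.

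The function $\tau\mapsto\|\langle\xi\rangle_\tau\|$ is continuous. It tends to $\|\xi(0)\|$ as $\tau\to0$, and to $0$ as $\tau\to\infty$. If $\|\xi(0)\|>(k+1)R$, it takes $k+2$ values that are pairwise more than $R$ apart. The corresponding vectors $w_\tau$ contradict Lemma 4. □

**Theorem 1.** *Under Assumption 1, every solution of (5) satisfies $x(t)\to\hat x$ and $p(t)=td+o(\sqrt t)$.*

*Proof.* The claim on $p$ is contained in (9). Below, $o(1)$ denotes a quantity that tends to zero as $T\to\infty$, uniformly in the other variables.

By (9), we can choose $s_0=s_0(T)\in\mathcal T\cap[T/2,T)$ with $e_{s_0}+\|x_{s_0}\|=o(1)$. Let $t\in\mathcal T\cap[s_0,T]$. Testing (6) at time $s_0$ with $(x_t,z_t)$ gives
$$-(F(x_{s_0})+\dot x_{s_0})^Tx_t-p_{s_0}^T\dot q_t\le e_{s_0}.$$
By (7),
$$(F(x_t)+\dot x_t)^Tx_t+p_t^T\dot q_t\le\varepsilon_t.$$
Add these inequalities. Using Lemma 7, $F(x_{s_0})\to F(0)$ and $(t-s_0)h_t\ge0$, we obtain
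$$\Delta(x_t,0)\le-(q_t-q_{s_0})^T\dot q_t+o(1).\tag{13}$$

For $s,t\in\mathcal T\cap[s_0,T]$, we have
$$(p_t-p_s)^T(\dot p_t-\dot p_s)=(q_t-q_s)^T(\dot q_t-\dot q_s)+(t-s)(h_t-h_s).$$
Thus (8), Lemma 7 and $h\ge0$ give
$$\Delta(x_t,x_s)\le-(q_t-q_s)^T(\dot q_t-\dot q_s)+(T-t)h_t+(T-s)h_s+o(1).\tag{14}$$

Now reverse time from $T$ and freeze the trajectory at $s_0$. With $L=T-s_0$, set
$$(a,\xi,f)(u)=\begin{cases}(q_T-q_{T-u},\ x_{T-u},\ h_{T-u}),&0\le u<L,\\(q_T-q_{s_0},\ 0,\ 0),&u\ge L.\end{cases}$$
Fix $\delta>0$ and take $T$ large. Inequality (12) follows from (14) when $u,v<L$. It follows from (13) when exactly one of $u,v$ is below $L$, and it is trivial when both exceed $L$.

Lemma 8 gives $\|a(u)\|^2\le\delta u$, and (9) gives
$$\int_0^\infty f\le\frac2T\int_0^Tth\,dt\le\delta.$$
Lemma 9 therefore shows that $\limsup_{T\to\infty}\|x(T)\|\le(k+1)(\rho+3C_\rho\delta)$. Let $\delta\to0$ and then $\rho\to0$. □

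We can now solve Problem 1 on a fixed graph.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\mathcal G(t)\equiv\mathcal G$. For every $c=\beta/\gamma\ge0$, algorithm (3) satisfies*
$$x(t)\to x^c,\qquad\lambda(t)=\gamma t\,d^c+o(\sqrt t).$$

*Proof.* Move the time origin so that (4) holds, and put
$$p=\frac{\lambda}{\sqrt N},\qquad M=\frac{\gamma}{\sqrt N}\operatorname{diag}(A_1,\dots,A_N),\qquad Z=\frac{\gamma}{\sqrt N}\big(col(b_1,\dots,b_N)+cB_{\mathcal G}\big).$$
By Lemma 3, $(x,p)$ solves (5). Here $d=\gamma d^c/\sqrt N$ and $\mathcal D=\mathcal K_c$, so Theorem 1 applies. □

### 4.3 Gain Thresholds

For a fixed graph $\mathcal G$, define
$$c_0=\min_{x\in\bar{\mathcal K}}|r(x)|_{\mathcal G},\qquad c_1=|r(x^*)|_{\mathcal G}\ge c_0.$$
In a feasible game, $c_0$ is the least capacity that can carry some feasible profile, and $c_1$ is the least capacity that can carry the variational GNE.

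**Theorem 3.** *Under the hypotheses of Theorem 2, the following statements hold.*

1. *If $c\ge c_1$, then $x(t)\to x^*$. If $c>c_1$, all multipliers coincide after a finite time.*
2. *If $c_0\le c<c_1$, then $x(t)$ converges to a GNE of the game with feasible set $\bar{\mathcal K}$, and this GNE is not $x^*$.*
3. *If $c<c_0$, then $\|\lambda^\circ(t)\|/t$ tends to a positive limit.*

*For $c\ge c_0$, we have $\mathcal K_c=\{x\in\bar{\mathcal K}\mid|r(x)|_{\mathcal G}\le c\}$ and $\lambda^\circ(t)=o(\sqrt t)$.*

*Proof.* For $x\in\Omega$ and $w\in cB_{\mathcal G}$,
$$\|r(x)-w\|^2=\tfrac1N\|Ax-b\|^2+\|r(x)^\circ-w\|^2.$$
If $c\ge c_0$, the first term can be minimized while the second vanishes. This gives $(d^c)^\circ=0$ and the formula for $\mathcal K_c$. The estimate for $\lambda^\circ$ then follows from Theorem 2.

1) Here $x^*\in\mathcal K_c\subseteq\bar{\mathcal K}$, so $x^*$ solves $\mathrm{VI}(\mathcal K_c,F)$ and equals $x^c$. If $c>c_1$, then $|\gamma r(x(t))|_{\mathcal G}\to\gamma c_1<\beta$, and Lemma 5 applies to $\lambda$.

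2) Here $x^*\notin\mathcal K_c$, so $x^c\ne x^*$. Let $(y_i,x^c_{-i})\in\bar{\mathcal K}$ be a unilateral deviation. Then $A_iy_i=A_ix_i^c$, so $r$ is unchanged and the deviation lies in $\mathcal K_c$. Hence $(y_i-x_i^c)^T\nabla_{x_i}J_i(x^c)\ge0$. Monotonicity makes $J_i(\cdot,x^c_{-i})$ convex on $\Omega_i$, so the deviation is not profitable.

3) By Theorem 2, it suffices to show that $(d^c)^\circ\ne0$. Suppose $d^c=\mathbf 1_N\otimes v$. Then $Nv=Ax^c-b$ and $r(x^c)^\circ\in cB_{\mathcal G}$. Applying (1) to $d^c$ gives $v^T(Ax-b-Nv)\ge0$ for all $x\in\Omega$. Thus $Nv$ is the point of least norm in $A\Omega-b$, and $x^c\in\bar{\mathcal K}$. This implies $c\ge c_0$, a contradiction. □

**Remark 1.** In the middle regime of a feasible game, the strategies settle and the coupled constraint holds in the limit. The usual primal stopping tests therefore cannot detect that the equilibrium is not the variational one. The deviation argument in part 2 is the one behind the resource-directed parametrization of Nabetani, Tseng and Fukushima (2011).

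### 4.4 Time-Varying Graphs

Let $\mathcal G(t)$ take values in a family $\mathscr G$ of connected graphs, and put
$$c_2=\max_{\mathcal G\in\mathscr G}\max_{x\in\Omega}|r(x)|_{\mathcal G}.$$
This number does not depend on the costs. It is also unchanged when the same vector is added to every $b_i$. By (2), $c_2\le\frac N2\bar f_2\le(N-1)\bar f_2$, so the original gain condition implies $c>c_2$.

**Theorem 4.** *Under Assumptions 1 and 2, if $c>c_2$, then the multipliers coincide after a finite time and $x(t)\to x^*$. If $c<c_2$, this conclusion fails for some fixed graph in $\mathscr G$, some strongly convex costs, and some common shift of the $b_i$ that makes the game feasible.*

*Proof.* Let $c>c_2$. Lemma 5 gives $\lambda_i=\bar\lambda$ for large $t$, and $\dot{\bar\lambda}=\frac\gamma N(Ax-b)$. By (4), the pair $(x,\bar\lambda)$ eventually solves (5) with $M=\frac\gamma NA$ and $Z=\{\frac\gamma Nb\}$. Here $\mathcal D=\bar{\mathcal K}$, so Theorem 1 applies.

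Let $c<c_2$. Choose $\mathcal G\in\mathscr G$ and $y\in\Omega$ with $|r(y)|_{\mathcal G}>c$. Add $(Ay-b)/N$ to each $b_i$, and take $J_i=\frac12\|x_i-y_i\|^2$. Then $x^*=y$ and $c<c_1$, so part 2 or part 3 of Theorem 3 applies. □

One might expect that, for a given game, it is enough to exceed $c_1$ on every graph in $\mathscr G$. This is false.

**Theorem 5.** *There are a four-player game with strongly convex costs, two paths $\mathcal G_1,\mathcal G_2$, and gains with $c>c_1$ on both paths, for which periodic switching keeps a solution of (3) bounded away from $x^*$. The game satisfies the constraint qualification of Liang, Yi and Hong.*

*Proof.* Take $x_i\in\mathbb R^2$, $J_i=\frac12\|x_i\|^2$ and $\varphi_i=0$. Let $\Omega_1=-\Omega_2$ be the triangle with vertices
$$y^1=(-2,10),\qquad y^2=(10,-2),\qquad(-1,-1),$$
and let $\Omega_3=\Omega_4=\{0\}$. Set
$$A_1=A_2=I_2,\quad A_3=A_4=0,\quad b_2=-b_1=(100,100),\quad b_4=-b_3=(100,-100).$$
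The origin is interior to $\Omega_1$, so the qualification holds and $x^*=0$.

Let $\mathcal G_1$ be the path $3,1,2,4$, and let $\mathcal G_2$ be the path $4,1,2,3$. Both have $c_1=200$. Take $c=201$ and $\gamma=2000$. Alternate the graphs on intervals of length $\tau=0.01$, starting from $x_1=-x_2=(4,4)$ and $\lambda=0$.

By uniqueness, it suffices to construct a solution with $x_2=-x_1$, $\lambda_2=-\lambda_1$ and $\lambda_4=-\lambda_3$. Write $\xi=x_1$, $u=\frac\gamma4\lambda_1$ and $v=\frac\gamma4\lambda_j$, where $j$ is the leaf currently adjacent to player 1. Thus $v$ changes sign at each switch. With $\kappa=\gamma^2/4=10^6$, the equations for the coordinates $k=1,2$ are
$$\begin{aligned}\dot\xi&=P_{\Omega_1}(-u)-\xi,\\ \dot u_k&=\kappa\big(\xi_k+100-c\operatorname{sgn}u_k+c\operatorname{sgn}(v_k-u_k)\big),\\ \dot v_k&=\kappa\big(\pm100-c\operatorname{sgn}(v_k-u_k)\big),\end{aligned}$$
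where the plus sign applies when the graph is $\mathcal G_k$.

We prove two claims by induction. First, both coordinates of $\xi$ are at least $3$ at the start of each period of length $2\tau$. Second, at the start of an interval with graph $\mathcal G_k$, and with $k'=3-k$,
$$u_k=v_k=0,\qquad u_{k'}=-v_{k'}\in[0,5\kappa\tau].\tag{15}$$
Both claims hold at time zero. Each coordinate of $\dot\xi$ is at most $12$ in absolute value, so the coordinates of $\xi$ stay in $[2,10]$ throughout the period.

In coordinate $k$, the variables slide together:
$$u_k=v_k,\qquad\dot u_k=\kappa(\xi_k-1)/2\in[\kappa/2,5\kappa].$$
This uses the admissible value $c\operatorname{sgn}(v_k-u_k)=100-(\xi_k-1)/2$.

In coordinate $k'$, while $u_{k'}>0>v_{k'}$, we have $\dot u_{k'}\le-292\kappa$ and $\dot v_{k'}=101\kappa$. So $u_{k'}$ reaches zero first, and stays there with $c\operatorname{sgn}u_{k'}=\xi_{k'}-101$. The variable $v_{k'}$ reaches zero within $5\tau/101<\tau/20$ of the start. Both then remain zero, with $c\operatorname{sgn}u_{k'}=\xi_{k'}$ and $c\operatorname{sgn}(v_{k'}-u_{k'})=-100$. Hence (15) holds after the next switch.

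During the last $95\%$ of the interval, $u_{k'}=0$ and $u_k\ge\kappa\tau/40=250$. Checking (1) at the vertices shows that $P_{\Omega_1}(-u)=y^k$ whenever $u_{k'}=0$ and $u_k\ge112$. Each coordinate of $P_{\Omega_1}(-u)$ therefore has mean at least $-2+12\cdot0.475=3.7$ over a period.

Each coordinate of $\xi$ varies by at most $0.24$ within a period. For a period starting at $t_0$, it follows that
$$\xi_k(t_0+2\tau)\ge(1-2\tau)\xi_k(t_0)+2\tau(3.7-0.24)\ge3,\qquad k=1,2.$$
This completes the induction. Both coordinates of $x_1(t)$ remain at least $2$ for all $t$. □

## 5. Numerical Examples

The two examples below are solved in closed form.

### 5.1 Demand Response Management

We use the five-user game of Liang, Yi and Hong, with
$$J_i=(x_i-\chi_i)^2+\Big(5+0.04\sum_jx_j\Big)x_i,\qquad\chi=(50,55,60,65,70).$$
The strategy intervals are $[45,55]$, $[44,66]$, $[46,72]$, $[52,78]$ and $[56,84]$. The coupled constraint is $\sum_ix_i=275$. We choose $b_i=55$ and the path $1,2,3,4,5$.

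With $\theta=250/51$, the variational GNE is $x_i^*=55+(i-3)\theta$. The thresholds are $c_0=1$ and $c_1=3\theta\approx14.7$. The limits are as follows.

| Gain ratio | $x^c-55\cdot\mathbf 1_5$ | Nature of the limit |
|---|---|---|
| $c\ge3\theta$ | $(-2\theta,-\theta,0,\theta,2\theta)$ | variational GNE |
| $\theta\le c<3\theta$ | $\frac12(-c-\theta,\ \theta-c,\ 0,\ c-\theta,\ c+\theta)$ | non-variational GNE |
| $1\le c<\theta$ | $(-c,0,0,0,c)$ | non-variational GNE |
| $0\le c<1$ | $(-c,0,0,0,1)$ | constraint violated by $1-c$ |

To verify the table, note that $d^c=(0,0,0,0,\max\{1-c,0\})$. The vector $F(x)-2.04(x-x^*)$ is a multiple of $\mathbf 1_5$, and $\sum_ix_i$ is constant on $\mathcal K_c$. Hence $x^c=P_{\mathcal K_c}(x^*)$. In each row, $x_i^*-x_i^c$ is nondecreasing in $i$, and it increases only across edges where the partial sum of $r(x^c)$ equals $-c$. Summation by parts then gives (1).

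The original condition requires $c>116$. Over all connected graphs, $c_2=43.2$, attained at $S=\{4,5\}$. With these shares and $\alpha$ as in Section 4.1, the ratio $c=50$ of the original simulation is thus sufficient under arbitrary switching.

### 5.2 A Limit without a Multiplier

Let two players be joined by an edge. Each has the unit disc as its strategy set, with $A_i=I_2$ and $b_1=-b_2=(2,0)$. Take $J_1=\frac12\|x_1-(0,1)\|^2$ and $J_2=\frac12\|x_2\|^2$. This game satisfies the constraint qualification.

For $0<c\le1$, the set $\mathcal K_c$ is the single point $x_1=-x_2=(1,0)$, and Theorem 2 gives convergence to it. However, no solution has $x(t)\equiv x^c$. That would force the second components of $\frac\gamma2\lambda_1$ and $\frac\gamma2\lambda_2$ to be constantly $1$ and $0$, whereas (3) moves them toward each other. So for a whole interval of gains, there is no stationary strategy trajectory on which to center the usual Lyapunov function.

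## 6. Conclusions

On a fixed graph, the multiplier gain of the Liang–Yi–Hong algorithm acts as a link capacity. The strategies converge at every gain, and two cut thresholds determine the regime. The proof requires no potential, multiplier or feasibility. On time-varying graphs, a sharp cost-independent gain was obtained, and the fixed-graph threshold was shown to be insufficient. Small values of the tracking gain $\alpha$, and the exact switching threshold of an individual game, remain open.
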